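# Utility Design for Arbitrary Monotone Welfare: The Optimal Price of Anarchy, the Correlation Gap, and the Limitations of Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game design controls a multiagent system by assigning local utility functions to its agents. For submodular objectives, the resulting equilibria can match the worst-case guarantee of the best efficient centralized algorithm. We ask how much of this survives when the welfare of a resource is an arbitrary monotone function of the set of agents selecting it, equal to zero on the empty set. Let $n$ be the number of agents with access to a resource, and let $\kappa\le1$ be the correlation gap of its welfare function, which is the best polynomial-time approximation ratio unless P = NP. We prove that some local, memoryless utility design guarantees a fraction $\Omega(\kappa^{\lceil\log\log n\rceil}/(\log n\log\log n))$ of the optimum at every coarse correlated equilibrium of every instance. Constant-factor approximability therefore implies an inverse polylogarithmic price of anarchy. For fixed $\kappa$, the resulting exponent of $\log n$ is optimal up to an additive constant. The design solves a linear program of size exponential in $n$, and its games need not have pure Nash equilibria. The latter is unavoidable: for some welfare functions with constant $\kappa$, every local design that ignores the agents' names and always admits a pure equilibrium has price of anarchy $O(n^{-1/7}\log n)$.

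## I. Introduction

Teams of vehicles, sensors or servers must often divide a set of tasks among themselves without a coordinator. In the *game design* approach, each agent receives a utility function that depends on local information, and a generic learning rule does the rest. The quality of a design is measured by its *price of anarchy*, the worst ratio between equilibrium welfare and optimal welfare.

Paccagnan, Chandan and Marden [1] showed that the best design is the solution of a linear program when the welfare of a resource depends on the number of agents selecting it. Their program evaluates one welfare function at a time. It leaves open whether the approach itself is a good one:

*If an allocation problem can be approximated well by an efficient centralized algorithm, can it also be approximated well by the equilibria of a locally designed game?*

The known positive answers rely on diminishing returns, or on other special structure of the welfare. Heterogeneous teams often lack such structure, since one agent may be useful only in the presence of certain others. This paper answers the question for all monotone welfare functions.

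**Related Works.** The model with general local welfare functions is due to Marden and Wierman [3]. The optimal price of anarchy is $1-1/e$ for coverage problems [4], which matches the hardness threshold of [9]. For welfare that depends on the number of agents, concave and convex functions are treated in [2], [5]. The potential of Filmus and Ward [6], an average over random subsets, attains $1-1/e$ for monotone submodular objectives. The program of [1] has been extended to generalized smoothness [7] and to information networks [8].

On the centralized side, the approximation threshold of concave coverage problems is a Poisson ratio [10]. The taxes of [11] attain the analogous threshold in congestion games, but are computed from the entire instance. Agrawal et al. [12] introduced the correlation gap and bounded it using cost shares. Our main theorem goes in the opposite direction, deriving utilities from a bound on the correlation gap. Finally, Gopalakrishnan, Marden and Wierman [13] proved that potential games, in a generalized weighted sense, are necessary to guarantee pure equilibria. Their work does not address efficiency.

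**Contributions.** For monotone welfare functions that vanish on the empty set, we obtain the following.

1. We bound the optimal price of anarchy, taken over coarse correlated equilibria, from below by $\Omega(\kappa^{\lceil\log\log n\rceil}/(\log n\log\log n))$ (Theorem 3 and Corollary 1). No submodularity, subadditivity or symmetry is assumed.
2. We show that, for fixed $\kappa$, this gives the correct worst-case exponent of $\log n$ up to an additive constant (Theorem 4).
3. We show that mechanisms that ignore the agents' names and guarantee pure equilibria can be polynomially worse than the best local mechanism, even for constant $\kappa$ (Theorem 5).

Theorems 1 and 2 are supporting results. They adapt arguments of [9], [10] and of [1], [7], respectively.

**Organization.** Section II presents the model and Section III the centralized benchmark. Section IV contains the main result. Section V shows what local mechanisms and potential games cannot achieve. Proofs are collected in the Appendix.

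**Notation.** We write $[n]=\{1,\dots,n\}$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. The indicator vector of $S$ is $1_S$. For $x\in\mathbb R^n_{\ge0}$ we set $x(S)=\sum_{j\in S}x_j$ and $|x|=x([n])$. Vector inequalities hold coordinatewise. The symbol $\log$ denotes the logarithm in base 2.

## II. Model and performance metrics

### A. Problem formulation

A *welfare basis* with $n\ge2$ *roles* is a function $w:2^{[n]}\to\mathbb R_{\ge0}$ that is non-decreasing under inclusion and satisfies $w(\emptyset)=0<w([n])$.

An *instance* consists of finitely many agents and resources. Each resource $r$ has a value $v_r\ge0$ and assigns its $n$ roles to $n$ distinct agents. Agent $i$ has an action set $\mathcal A_i$, whose elements are sets of resources at which $i$ holds a role. Given an allocation $a=(a_i)_i$, let $S_r(a)\subseteq[n]$ be the set of roles whose holders select $r$. The objective is to maximize
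$$W(a)=\sum_r v_r\,w(S_r(a)).$$
The total number of agents is unrestricted, and an agent may hold different roles at different resources.

**Example 1** (Homogeneous teams). If $w(S)$ depends only on $|S|$, the objective has the form studied in [1].

**Example 2** (Complementary teams). The roles at a site may be those of sensors, relays and carriers, with $w(S)$ the value of the best mission that the team $S$ can complete. Such a function is monotone, but in general it is not subadditive.

### B. Local mechanisms and the price of anarchy

A *mechanism* $f$ specifies a real number $f_j(S)$ for each role $j$ and each $S\subseteq[n]-j$. If agent $i$ holds role $j(i,r)$ at resource $r$, its utility is
$$U_i(a)=\sum_{r\in a_i}v_r\,f_{j(i,r)}\big(S_r(a)-j(i,r)\big).$$
The mechanism is chosen knowing only $w$. It has no memory, and it sees neither the action sets nor the agents' names.

A *coarse correlated equilibrium* is a random allocation $a$ with $\mathbb E\,U_i(a)\ge\mathbb E\,U_i(a_i',a_{-i})$ for all $i$ and $a'_i\in\mathcal A_i$. This notion includes pure and mixed Nash equilibria, as well as the limiting empirical distributions of no-regret learning.

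We let $\mathrm{PoA}(f,w)$ be the infimum of $\mathbb E\,W(a)/\max W$ over all instances with $\max W>0$ and all their coarse correlated equilibria. The optimal price of anarchy is
$$\mathrm{PoA}^\star(w)=\sup_f\mathrm{PoA}(f,w).$$
Every upper bound on the price of anarchy in this paper is witnessed by pure Nash equilibria.

## III. The centralized benchmark

For $x\in[0,1]^n$, let $F(x)$ be the expected welfare of a set containing each role $j$ independently with probability $x_j$. For $x\in\mathbb R^n_{\ge0}$, let
$$g(x)=\max\{\mathbb E\,w(T):\ T\text{ is a random set with }\Pr(j\in T)\le x_j\ \ \forall j\}.$$
The *correlation gap* [12], normalized here to be at most one, is
$$\kappa(w)=\inf\{F(x)/g(x):\ x\in[0,1]^n,\ g(x)>0\}.$$

**Theorem 1 (Approximation threshold).** *Fix a rational-valued welfare basis $w$, and let action sets be listed explicitly.*

*i) An allocation with $W(a)\ge\kappa(w)\max W$ can be computed in polynomial time.*

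*ii) For every $\varepsilon>0$, attaining the ratio $\kappa(w)+\varepsilon$ is NP-hard.*

The question in the introduction therefore asks how $\mathrm{PoA}^\star(w)$ compares with $\kappa(w)$.

## IV. Bounding the optimal price of anarchy

### A. The linear program and the main result

For $S,T\subseteq[n]$, define
$$\Gamma_f(S,T)=\sum_{j\in T\setminus S}f_j(S)-\sum_{j\in S\setminus T}f_j(S-j).$$
The program of [1] takes the following form for set functions.

**Theorem 2 (Optimal design as a linear program).** *For every welfare basis, $\mathrm{PoA}^\star(w)=1/\mu^\star$, where*
$$\mu^\star=\min_{f,\mu}\ \mu\quad\text{s.t.}\quad w(T)\le\mu\,w(S)+\Gamma_f(S,T)\quad\forall S,T\subseteq[n],\tag{1}$$
*and $\mu^\star=\infty$ if the program is infeasible. Any minimizer $f$ is an optimal mechanism.*

The size of (1) is polynomial in the size $2^n$ of the table of $w$, and does not depend on the instance. Our main result bounds its value.

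**Theorem 3 (The correlation gap controls the optimal PoA).** *There is an absolute constant $c>0$ such that, for every welfare basis $w$ with $n$ roles and every $J\in[n]$,*
$$\frac{c\,\kappa(w)^J}{J\,n^{5/2^J}\log n}\ \le\ \mathrm{PoA}^\star(w)\ \le\ \kappa(w).$$

Taking $J=\lceil\log\log n\rceil$, for which $n^{5/2^J}\le32$, gives the first claim below. Taking $J$ to be an arbitrarily large constant gives the second.

**Corollary 1.** *i) For every welfare basis with $n\ge4$ roles,*
$$\mathrm{PoA}^\star(w)=\Omega\!\left(\frac{\kappa(w)^{\lceil\log\log n\rceil}}{\log n\,\log\log n}\right).$$
*In particular, if $\kappa(w)\ge\alpha$ for a fixed $\alpha>0$, then $\mathrm{PoA}^\star(w)\ge(\log n)^{-\log(1/\alpha)-1-o(1)}$.*

*ii) For a sequence of bases $w_n$ with $n$ roles, $\mathrm{PoA}^\star(w_n)=n^{-o(1)}$ if and only if $\kappa(w_n)=n^{-o(1)}$.*

Suppose that P ≠ NP and that $w$ is rational-valued. By Theorem 1, we may then take $\alpha$ to be the ratio of any deterministic polynomial-time algorithm for the instances of $w$. That algorithm sees the whole instance, whereas the mechanism only sees which roles are currently present at one resource.

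### B. Outline of Proof

***Step 1: Prices from a subsample.*** A resource draws a random subset $A$ of the roles present and quotes prices, depending on $A$, that bound $w$ from above. An agent's utility is the expected price of its role when $A$ is drawn from the *other* agents. By duality, good prices exist if
$$\mathbb E\,g\big(\mathbb E[1_S\mid A]\big)\le\Lambda\,\mathbb E\,w(S)$$
for every random set $S$, with a moderate factor $\Lambda$. Such leave-one-out constructions are familiar from strict cost shares [14] and from learning theory [15].

***Step 2: Absorbing an independent sample.*** Scale the posterior mean $\mathbb E[1_S\mid A]$ by a small density $s$, and sample from it independently. Independent sampling loses a factor $\kappa$. The sample need not resemble a subset of $S$, but most of it can be exchanged for true elements of $S$ without loss of expected welfare. The remainder has density roughly $s^2$. This step uses a coordinatewise form of the pinning lemma [16], [17].

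***Step 3: Hiding the exchange.*** The remainder may no longer be sparse once we condition on the true elements used in Step 2. We restore sparsity by hiding those elements in a larger sample of $S$, using symmetrization as in [18].

***Step 4: Iteration.*** Steps 2 and 3 essentially square the density at the cost of one factor $\kappa$. After $\log\log n$ rounds the remainder is negligible, and what is left is a subset of $S$.

## V. Limitations of local mechanisms and of potential games

The repeated loss of $\kappa$ in Step 4 is necessary.

**Theorem 4 (Tightness of the exponent).** *For every real $p\ge1$ and every even $n\ge4$, there is a welfare basis with $n$ roles such that*
$$\kappa(w)\ge2^{-p-2},\qquad \mathrm{PoA}^\star(w)\le3\left(\frac{p+1}{\ln(n/2)}\right)^{p}.$$

Consequently, for fixed $0<\alpha\le1/8$ and even $n\to\infty$,
$$(\log n)^{-\log(1/\alpha)-1-o(1)}\ \le\ \inf_{w:\ \kappa(w)\ge\alpha}\mathrm{PoA}^\star(w)\ \le\ (\log n)^{-\log(1/\alpha)+2+o(1)}.$$

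Theorem 3 does not promise that pure equilibria exist. Call $f$ a *potential mechanism* if $f_j(S)=\Phi(S+j)-\Phi(S)$ for some set function $\Phi$. The Shapley value, the marginal contribution, and all the mechanisms in [1] are of this kind.

**Theorem 5 (Limitations of potential games).**

*i) A mechanism admits a pure Nash equilibrium in every instance if and only if it is a potential mechanism.*

*ii) For infinitely many $n$, there is a welfare basis $w$ with $n$ roles and $\kappa(w)\ge1/103$ such that every potential mechanism $f$ satisfies*
$$\mathrm{PoA}(f,w)=O(n^{-1/7}\log n),\qquad\text{while}\qquad \mathrm{PoA}^\star(w)=\Omega(\log^{-8}n).$$

The first claim is the counterpart of [13] in our model. The second shows that insisting on pure equilibria can cost a polynomial factor in efficiency.

**Remark 1.** The rules of [13] may also use weights and priorities attached to the agents' names. Such rules are outside our model, and Theorem 5 makes no claim about them.

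**Remark 2.** The separation cannot occur in Example 1. There, averaging a solution of (1) over all permutations of the roles gives an optimal mechanism that depends only on $|S|$, and any such mechanism is a potential mechanism.

## VI. Conclusions

For monotone welfare, a constant correlation gap implies that some local design has an inverse polylogarithmic price of anarchy over coarse correlated equilibria. We determined the worst-case exponent up to an additive constant, and showed that potential mechanisms do not offer such a guarantee. It remains open whether comparable mechanisms can be computed in time polynomial in $n$ for natural succinct classes of welfare functions. The best exponent in Theorem 5 is also open.

## Appendix

### Proof of Theorem 1

**Claim i).** A profile of mixed actions determines, at each resource $r$, a vector $x^r$ of selection probabilities. Maximizing $\sum_rv_rg(x^r)$ over such profiles is a linear program of polynomial size, and its value is at least $\max W$. Sampling the actions independently gives expected welfare $\sum_rv_rF(x^r)\ge\kappa(w)\max W$. The method of conditional expectations derandomizes this step.

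**Claim ii).** We use the hardness of label cover, which follows from the PCP theorem and [20]. For every $\delta>0$ there are alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. Given a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge, distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\delta$. An edge is satisfied if $\pi_e$ maps its left label to its right label.

Choose a random set $T$ with a rational law and marginals $x$ such that $F(x)<(\kappa(w)+\varepsilon)\mathbb E\,w(T)$. Create an agent $(u,j)$ for each left vertex $u$ and each $j\in[n]$. Create one resource for each outcome of the following experiment, with value equal to its probability:

- draw a right vertex with probability proportional to its degree;
- draw independent uniform edges $e_1,\dots,e_n$ at that vertex;
- draw independent copies $(T_b)_{b\in\Sigma'}$ of $T$.

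Role $j$ is held by $(u_j,j)$, where $u_j$ is the left end of $e_j$. Actions are indexed by labels $\sigma\in\Sigma$, and action $\sigma$ of this agent contains the resource if $j\in T_{\pi_{e_j}(\sigma)}$.

A satisfying labeling gives welfare $\mathbb E\,w(T)$. In the other case, fix any allocation. For $j\ne k$, the projected labels of roles $j$ and $k$ agree with probability at most $\delta$. Otherwise, labeling left vertices by the agents $(u,j)$, and each right vertex through a random edge and the agents $(u,k)$, would satisfy more than a fraction $\delta$ in expectation. When all projected labels differ, the roles are present independently with marginals $x$. Hence $\max W\le F(x)+n^2\delta\,w([n])$, and a small enough $\delta$ gives the claim. ∎

### Proof of Theorem 2

The next lemma is the ring construction of [1], written for set functions.

**Lemma 1.** *Let $\theta(S,T)\ge0$ satisfy $\sum\theta(S,T)\Gamma_f(S,T)=0$ and $\sum\theta(S,T)w(T)>0$. Then*
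$$\mathrm{PoA}(f,w)\le\frac{\sum\theta(S,T)\,w(S)}{\sum\theta(S,T)\,w(T)},$$
*as witnessed by a pure Nash equilibrium.*

*Proof.* Identify agents and roles with $\mathbb Z_n$. For every $S,T$ and $k\in\mathbb Z_n$, create a resource $(S,T,k)$ of value $\theta(S,T)$, at which agent $i$ holds role $i-k$. Agent $i$ has the two actions
$$a_i=\{(S,T,k):i-k\in S\},\qquad a'_i=\{(S,T,k):i-k\in T\}.$$
For each pair $(S,T)$, every agent holds every role exactly once. Hence $U_i(a'_i,a_{-i})-U_i(a)=\sum\theta\,\Gamma_f=0$, and $a$ is an equilibrium. Finally, $W(a)=n\sum\theta\,w(S)$ and $W(a')=n\sum\theta\,w(T)$. ∎

Let $(f,\mu)$ be feasible for (1), and let $a'$ be an optimal allocation of some instance. For every allocation $a$,
$$\sum_i\big[U_i(a'_i,a_{-i})-U_i(a)\big]=\sum_rv_r\Gamma_f(S_r(a),S_r(a'))\ge W(a')-\mu W(a).$$
At a coarse correlated equilibrium the left side has non-positive expectation, so $\mathrm{PoA}(f,w)\ge1/\mu$.

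Conversely, if $\mu^\star<\infty$, duality gives $\theta\ge0$ with $\sum\theta\,w(S)=1$, $\sum\theta\,w(T)=\mu^\star$, and $\sum\theta\,\Gamma_f=0$ for every $f$. If (1) is infeasible, Farkas' lemma gives $\theta\ge0$ with the last property and with $\sum\theta\,w(S)=0<\sum\theta\,w(T)$. Lemma 1 concludes in both cases. ∎

### Proof of Theorem 3

**The upper bound.** Let $T$ attain $g(x)$, and let $x'\le x$ be its marginals. Independently of $T$, let $S$ have independent coordinates with marginals $x'$. For $j\notin U$, the coefficient of $f_j(U)$ in $\mathbb E\,\Gamma_f(S,T)$ is
$$\Pr(S=U)\,x'_j-\Pr(S=U+j)\,(1-x'_j)=0 .$$
Lemma 1 gives $\mathrm{PoA}^\star(w)\le F(x')/g(x)\le F(x)/g(x)$.

**Preliminaries for the lower bound.** We may assume $\kappa=\kappa(w)>0$. Set
$$K=1/\kappa,\qquad \ell=5\ln n,\qquad \Lambda_0=112\,J\ell K^Jn^{5/2^J},\qquad \Lambda=5\Lambda_0 .$$
A *price system* is a pair $(p_0,p)\in\mathbb R_{\ge0}\times\mathbb R^n_{\ge0}$ with $w(T)\le p_0+p(T)$ for all $T$. By duality, $g(x)$ is the minimum of $p_0+p\cdot x$ over price systems.

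The function $g$ is concave and non-decreasing, it is unchanged when coordinates are capped at 1, and $g(1_U)=w(U)$. Prices can be capped at $w([n])$, so
$$g(x+z)\le g(x)+w([n])\,|z|\qquad\text{for }z\ge0.\tag{2}$$
Write $w_j=w(\{j\})$. We have $g(\varepsilon1_T)\ge\varepsilon w(T)$ and $F(\varepsilon1_T)=\varepsilon\sum_{j\in T}w_j+O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives
$$w(T)\le K\sum_{j\in T}w_j.\tag{3}$$

**Step 1: Prices from a subsample.** A *subsample* of $S$ keeps each element independently with probability $1-e^{-2}$. We will find price systems $(p_0^A,p^A)$, one for each $A\subseteq[n]$, such that
$$\mathbb E\big[p_0^A+p^A(S)\big]\le\Lambda\,w(S)\qquad\text{for every }S,\tag{4}$$
where $A$ is a subsample of $S$.

Given these, define $f_j(S)=\mathbb E\,p^A_j$ for $j\notin S$. Averaging the inequality $w(T)\le p_0^A+p^A(S)+p^A(T\setminus S)$ gives
$$w(T)\le\Lambda w(S)+\sum_{j\in T\setminus S}f_j(S).$$
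A subsample of $S$ omits a given $j\in S$ with probability $e^{-2}$, and it is then a subsample of $S-j$. Thus $\sum_{j\in S}f_j(S-j)\le e^2\,\mathbb E\,p^A(S)\le e^2\Lambda w(S)$. Since $f\ge0$, the pair $(f,(1+e^2)\Lambda)$ is feasible for (1), which proves the theorem.

If $K>n$, then (3) shows that $p_0=0$, $p_j=Kw_j$ is a price system, and it satisfies (4) because $Kn\le\Lambda$. Assume from now on that $K\le n$. By linear programming duality, prices satisfying (4) exist provided that
$$\mathbb E\,g\big(\mathbb E[1_S\mid A]\big)\le\Lambda\,\mathbb E\,w(S)\tag{5}$$
for every *random* set $S$ and its subsample $A$. Indeed, the left side of (5) is the minimum of $\mathbb E[p_0^A+p^A(S)]$ over all choices of prices.

To prove (5), we reveal $S$ gradually. Given $S$, each $j\in S$ *arrives* at the points of an independent unit-rate Poisson process. Let $D_I$ be the set of roles that arrive during the time set $I$, and let $D_t=D_{[0,t]}$. Then $D_2$ is a subsample of $S$.

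Let $\mathcal F_t$ be the history of arrivals up to time $t$, and let $\lambda^t=\mathbb E[1_S\mid\mathcal F_t]$. Bayes' rule gives
$$\Pr(S=U\mid\mathcal F_t)\ \propto\ \Pr(S=U)\,e^{-t|U|}\,\mathbf 1\{D_t\subseteq U\}.$$
So $\lambda^t$ is a martingale and is a function of $t$ and $D_t$. Moreover, inserting an extra arrival of $j$ before time $t$ changes $\lambda^t$ into
$$\lambda^{t,j}=\mathbb E[1_S\mid\mathcal F_t,\ j\in S].$$
We measure this change by
$$H^t_j=\sum_i\Big(\lambda_i^{t,j}\ln\frac{\lambda_i^{t,j}}{\lambda_i^t}-\lambda_i^{t,j}+\lambda_i^t\Big)\ \ge0 .$$
Any expression multiplied by a factor $\lambda_j^t=0$ is read as zero.

**Lemma 2.** *For every role $j$ and all times $a\le u$,*
$$\mathbb E\Big[\int_a^u\lambda^v_jH^v_j\,dv\ \Big|\ \mathcal F_a\Big]\le\ell\,\lambda^a_j+n^{-5}.$$

*Proof.* With respect to $(\mathcal F_v)$, role $i$ arrives at rate $\lambda_i^v$, and $\lambda_j^v$ then jumps to $\lambda_j^{v,i}$. Since $\lambda_j^v$ is a martingale, its motion between arrivals compensates these jumps. Therefore $\lambda_j^v\ln\lambda_j^v$ has drift
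$$\sum_i\lambda_i^v\Big(\lambda_j^{v,i}\ln\frac{\lambda_j^{v,i}}{\lambda_j^v}-\lambda_j^{v,i}+\lambda_j^v\Big).$$
Both $\lambda_i^v\lambda_j^{v,i}$ and $\lambda_j^v\lambda_i^{v,j}$ equal $\Pr(i,j\in S\mid\mathcal F_v)$, so this drift equals $\lambda^v_jH_j^v$. As $\lambda_j^u\ln\lambda_j^u\le0$, the conditional expectation in the statement is at most $\lambda^a_j\ln(1/\lambda^a_j)$. Finally, $x\ln(1/x)\le\ell x+e^{-\ell}$ for $x\ge0$. ∎

Define
$$G(s,t,u)=\mathbb E\,g(1_{D_t}+s\lambda^u),\qquad t\le u.$$
By Jensen's inequality, $G$ is non-increasing in $u$. Steps 2 and 3 prove the following lemma.

**Lemma 3 (Squaring).** *Let $0<\Delta\le1$, $0<s\le\Delta/(14\ell)$, $t\ge0$ and $t+4\Delta\le u$. Then*
$$\kappa(1-s)\,G(s,t,u)\ \le\ G\Big(\frac{14\ell s^2}{\Delta},\ t+\Delta,\ u-3\Delta\Big)+2n^{-4}w([n]).$$

**Step 2: Absorbing an independent sample.** Put $a=u-2\Delta$, $b=a+2s$ and $L=D_{(a,b]}$, and let
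$$\beta_j=\frac{2s^2}{\Delta}\big(\ell\lambda^a_j+n^{-5}\big).$$
We construct a function $h=h(D_t,D_a,L)\in\mathbb R^n_{\ge0}$ such that
$$h\le s\lambda^b,\qquad \mathbb E[h\mid\mathcal F_a]\le\beta,\qquad \mathbb E\,g(1_{D_t\cup L}+h)\ge\kappa(1-s)\,G(s,t,u).\tag{6}$$

*The independent sample.* Draw $v$ uniformly from $[u-\Delta,u]$, independently of everything else. Note that $v\ge b$. Given $v$, $S$ and the arrivals, place *virtual points* of each role $j$ on $[0,1]$ according to independent Poisson processes with rates $s\lambda^v_j$. Let $R_I$ be the set of roles with a virtual point in $I$, and let $R=R_{[0,1]}$.

Given $v$ and $\mathcal F_v$, the set $R$ has independent coordinates with marginals $1-e^{-s\lambda_j^v}\ge(1-s)s\lambda_j^v$. The inequality $F\ge\kappa g$, the concavity of $g$, and $G(s,t,v)\ge G(s,t,u)$ give
$$\mathbb E\,w(D_t\cup R)\ge\kappa(1-s)\,G(s,t,u).\tag{7}$$

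*An interpolation.* Let $\gamma\in\mathbb R^n_{\ge0}$ be any function of $(D_t,D_a)$, and define
$$V(X,Y)=\max_{Q\subseteq Y}\big[w(X\cup Q)-\gamma(Q)\big].$$
Thus roles in $X$ are free, while roles in $Y$ can be bought at prices $\gamma$. We claim that
$$\mathbb E\,V(D_t\cup L,R)+\mathbb E[\gamma\cdot\beta]\ \ge\ \mathbb E\,w(D_t\cup R).\tag{8}$$
For $\rho\in[0,1]$, let
$$X_\rho=D_t\cup D_{(a,a+2s\rho]}\cup R_{(\rho,1]},\qquad Y_\rho=R_{[0,\rho]}.$$
As $\rho$ goes from 0 to 1, the quantity $V(X_\rho,Y_\rho)$ moves from $w(D_t\cup R)$ to $V(D_t\cup L,R)$ in finitely many jumps. Set
$$\varphi_j(X,Y)=\min\{\gamma_j,\ V(X+j,Y)-V(X,Y)\}\in[0,\gamma_j].$$
There are two kinds of jumps. In both, $(X,Y)$ denotes the current pair computed without the point that causes the jump.

- A virtual point of $j$ changes $V(X+j,Y)$ into $V(X,Y+j)=\max\{V(X,Y),\,V(X+j,Y)-\gamma_j\}$. This is a loss of exactly $\varphi_j(X,Y)$.
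- An arrival of $j$ changes $V(X,Y)$ into $V(X+j,Y)$. This is a gain of at least $\varphi_j(X,Y)$.

Fix $v$ and condition on $\mathcal F_v$. Let $M_j(\rho)$ be the expectation of $\varphi_j(X_\rho,Y_\rho)$ over the virtual points. Let $M_j^+(\rho)$ be the same expectation when the virtual points have rates $s\lambda^{v,j}$ instead of $s\lambda^v$.

We use the Mecke formula [21, Theorem 4.1]: a Poisson process $\eta$ with intensity measure $m$ satisfies $\mathbb E\sum_{z\in\eta}\psi(z,\eta)=\int\mathbb E\,\psi(z,\eta+\delta_z)\,m(dz)$ for measurable $\psi\ge0$. Applied to the virtual points, it shows that the expected total loss equals
$$s\int_0^1\sum_j\mathbb E\big[\lambda_j^vM_j(\rho)\big]\,d\rho .$$
Now apply it to the arrivals in $(a,b]$, conditionally on $S$. An inserted arrival of $j$ leaves $\gamma$ and all earlier arrivals unchanged, and it turns $\lambda^v$ into $\lambda^{v,j}$. So the expected total gain is at least
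$$2s\int_0^1\sum_j\mathbb E\big[\mathbf 1\{j\in S\}M^+_j(\rho)\big]\,d\rho=2s\int_0^1\sum_j\mathbb E\big[\lambda_j^vM^+_j(\rho)\big]\,d\rho .$$

The relative entropy of the virtual points with rates $s\lambda^{v,j}$, with respect to those with rates $s\lambda^v$, is $sH_j^v$. For laws $P^+,P$ and a function $\psi$ with values in $[0,1]$, the variational formula for relative entropy gives
$$-\mathbb E_{P^+}\psi\le\mathrm{KL}(P^+\|P)+\ln\mathbb E_Pe^{-\psi}\le\mathrm{KL}(P^+\|P)-\tfrac12\mathbb E_P\psi .$$
Taking $\psi=\varphi_j/\gamma_j$ yields $M_j\le2M_j^++2s\gamma_jH_j^v$, which also holds when $\gamma_j=0$. The expected loss therefore exceeds the expected gain by at most $2s^2\sum_j\mathbb E[\gamma_j\lambda_j^vH_j^v]$. Since $\gamma$ is $\mathcal F_a$-measurable and $v$ has density $1/\Delta$ on a subinterval of $[a,u]$, Lemma 2 bounds this by $\mathbb E[\gamma\cdot\beta]$. This proves (8).

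*The remainder.* Consider the following finite linear program. Choose the conditional law of a set $Q\subseteq R$ given $(D_t,D_a,L,R)$, so as to maximize $\mathbb E\,w(D_t\cup L\cup Q)$ subject to
$$\Pr(j\in Q\mid D_t,D_a)\le\beta_j\qquad\forall j.$$
The choice $Q=\emptyset$ is feasible. The Lagrangian dual minimizes the left side of (8) over $\gamma$. Hence some feasible $Q$ satisfies $\mathbb E\,w(D_t\cup L\cup Q)\ge\mathbb E\,w(D_t\cup R)$.

Let $h_j=\Pr(j\in Q\mid D_t,D_a,L)$. We check the three properties in (6). The first holds because $Q\subseteq R$, $\Pr(j\in R\mid\mathcal F_b)\le s\lambda_j^b$, and $\lambda^b$ is a function of $D_a\cup L$. The second holds because the law of $L$ given $\mathcal F_a$ depends only on $D_a$. The third follows from (7) and the definition of $g$.

**Step 3: Hiding the exchange.** For an interval $I\subseteq(t,b]$ of length $2s$, let
$$h^I=h\big(D_t,\ D_{[0,b]\setminus I},\ D_I\big).$$
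Rearranging subintervals of $(t,b]$ preserves the joint law of $S$ and the arrivals. Thus (6) holds with $I$ in place of $(a,b]$:
$$h^I\le s\lambda^b,\qquad\mathbb E\,g(1_{D_t\cup D_I}+h^I)\ge\kappa(1-s)\,G(s,t,u).\tag{9}$$
The middle property of (6) also carries over, with both $\mathcal F_a$ and the posterior $\lambda^a$ now referring to the arrivals in $[0,b]\setminus I$. Put $u'=u-3\Delta$. If $I\subseteq(u',b]$, those arrivals determine $\mathcal F_{u'}$, and so
$$\mathbb E[h_j^I\mid\mathcal F_{u'}]\le\frac{2s^2}{\Delta}\big(\ell\lambda_j^{u'}+n^{-5}\big).\tag{10}$$

Let $m=\lfloor\Delta/(2s)\rfloor\ge\Delta/(4s)$. Choose disjoint intervals of length $2s$,
$$I_1,\dots,I_m\subseteq(t,t+\Delta],\qquad I_1',\dots,I'_m\subseteq(u',u'+\Delta].$$
Let $\bar h$ be the average of the vectors $h^{I_k}$, and $\bar h'$ the average of the vectors $h^{I'_k}$. Each $D_{I_k}$ is contained in $D_{t+\Delta}$, which is $\mathcal F_{u'}$-measurable. By (9), monotonicity and concavity,
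$$\kappa(1-s)\,G(s,t,u)\le\mathbb E\,g\big(1_{D_{t+\Delta}}+\bar h\big)\le\mathbb E\,g\big(1_{D_{t+\Delta}}+\mathbb E[\bar h\mid\mathcal F_{u'}]\big).\tag{11}$$

It remains to compare $\bar h$ with $\bar h'$. Fix $j$, and let $x_k=h_j^{I_k}/(s\lambda_j^b)$ and $x'_k=h_j^{I'_k}/(s\lambda_j^b)$, with $0/0=0$. These numbers lie in $[0,1]$. Swapping the arrivals in $I_k$ and $I'_k$ preserves the law, exchanges $x_k$ with $x_k'$, and leaves all other pairs unchanged. Moreover,
$$\tfrac12\big(e^{(x-3x')/2}+e^{(x'-3x)/2}\big)\le1\qquad\text{on }[0,1]^2,$$
because the left side is convex and the bound holds at the four corners. Averaging over independent swaps gives $\mathbb E\exp\big(\tfrac12\sum_k(x_k-3x_k')\big)\le1$. By Markov's inequality, outside an event of probability at most $e^{-\ell}=n^{-5}$,
$$\bar h_j\le3\bar h_j'+\frac{2\ell s}{m}\lambda_j^b\le3\bar h'_j+\frac{8\ell s^2}{\Delta}\lambda_j^b .$$
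On the exceptional event we use $\bar h_j\le1$. Together with (10) and $6s^2/\Delta\le1$, this gives
$$\mathbb E[\bar h\mid\mathcal F_{u'}]\le\frac{14\ell s^2}{\Delta}\lambda^{u'}+z,\qquad z\ge0,\quad\mathbb E|z|\le2n^{-4}.$$
Substituting in (11) and applying (2) proves Lemma 3.

**Step 4: Iteration.** Let $\Delta=1/(4J)$. For $0\le k\le J$, set
$$s_k=\frac{\Delta}{14\ell}\exp(-2^{k-J}\ell),\qquad G_k=G(s_k,\ k\Delta,\ 1-3k\Delta).$$
Then $s_{k+1}=14\ell s_k^2/\Delta$ and $\prod_{k<J}(1-s_k)\ge1/2$. Applying Lemma 3 a total of $J$ times gives
$$\tfrac12\kappa^JG_0\le G_J+2Jn^{-4}w([n]).$$
Concavity gives $G_0\ge s_0\,\mathbb E\,g(\lambda^1)$. Since $s_J\le n^{-5}$ and $D_t\subseteq S$, inequality (2) gives $G_J\le\mathbb E\,w(S)+n^{-4}w([n])$. Using $J\le n$ and $2K^J/s_0=\Lambda_0$, we obtain
$$\mathbb E\,g(\lambda^1)\le\Lambda_0\big(\mathbb E\,w(S)+3n^{-3}w([n])\big).\tag{12}$$
This holds for every law of $S$, and for every monotone function that vanishes on $\emptyset$ and satisfies $F\ge\kappa g$.

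To remove the additive term, we use the first unit of time to fix a scale. Let $\sigma=\max_{j\in D_1}w_j\le w(S)$, with $\sigma=0$ if $D_1=\emptyset$. Define
$$C=\{j:w_j\le n\sigma\},\qquad\tilde w(U)=w(U\cap C).$$
The functions $\tilde F,\tilde g$ associated with $\tilde w$ are obtained from $F,g$ by setting the coordinates outside $C$ to zero, so $\tilde F\ge\kappa\tilde g$. By (3) and $K\le n$, we have $\tilde w([n])\le n^3\sigma$. Apply (12) to $\tilde w$ and the arrivals in $(1,2]$, conditionally on $\mathcal F_1$. This yields
$$\mathbb E\,\tilde g(\lambda^2)\le4\Lambda_0\,\mathbb E\,w(S).$$

Next, every set $T$ satisfies
$$w(T)\le\tilde w(T)+2K\sum_{j\in T}w_j\mathbf 1\{w_j>\sigma\}.$$
This is clear if $T\subseteq C$. Otherwise the displayed sum exceeds $n\sigma$, so it is at least half of $\sum_{j\in T}w_j$, and (3) applies. Taking $T$ to attain $g(\lambda^2)$ given $\mathcal F_2$, we get
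$$\mathbb E\,g(\lambda^2)\le\mathbb E\,\tilde g(\lambda^2)+2K\,\mathbb E\sum_{j\in S}w_j\mathbf 1\{w_j>\sigma\}.$$
Order $S$ by decreasing $w_j$. Its $k$-th element contributes to the last sum only if none of the first $k$ elements lies in $D_1$, which has probability $e^{-k}$. The last expectation is therefore at most $\mathbb E\,w(S)$. Hence $\mathbb E\,g(\lambda^2)\le(4\Lambda_0+2K)\,\mathbb E\,w(S)\le\Lambda\,\mathbb E\,w(S)$, which is (5). ∎

### Proof of Theorem 4

Split the roles into $m=n/2$ pairs, and let $k(U)$ be the number of pairs contained in $U$. Define $\phi(y)=y$ on $[0,1]$ and
$$\phi(y)=\Big(\frac{p+1+\ln m}{p+1+\ln(m/y)}\Big)^p\qquad\text{on }[1,m].$$
Differentiation shows that $\phi$ is increasing and concave on $[0,m]$. Let
$$w(U)=\mathbf 1\{U\ne\emptyset\}+\phi(k(U)).$$

**The correlation gap.** Given $x\in[0,1]^n$, let $y=\sum\min(x_j,x_{j'})$, where the sum is over the pairs $\{j,j'\}$. Jensen's inequality gives
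$$g(x)\le\min(1,|x|)+\phi(y).$$
Under independent sampling, $k$ is a sum of independent indicators, and $\mathbb Ek\ge y^2/m$ by the Cauchy–Schwarz inequality. For every real $M\ge1$,
$$\mathbb E\min(1,k/M)\ge1-\mathbb E(1-1/M)^k\ge1-e^{-\mathbb Ek/M}\ge(1-1/e)\min(1,\mathbb Ek/M).$$
The function $\phi$ is a non-negative mixture of the functions $\min(1,\cdot/M)$ with $M\ge1$. Therefore
$$F(x)\ge(1-1/e)\big(\min(1,|x|)+\phi(y^2/m)\big).$$
If $y\ge\sqrt m$, then $\phi(y)\le2^p\phi(y^2/m)$. If $y\le\sqrt m$, then $\phi(y)\le2^p\min(1,y)\le2^p\min(1,|x|)$. It follows that $\kappa(w)\ge(1-1/e)/(1+2^p)\ge2^{-p-2}$.

**The price of anarchy.** Independently in each pair, let $S$ contain the first role only, the second role only, or neither, each with probability $1/3$. Let $T$ be the union of the pairs that $S$ misses.

For $j\notin U$, the coefficient of $f_j(U)$ in $\mathbb E\,\Gamma_f(S,T)$ is
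$$\Pr(S=U,\ j\in T)-\Pr(S=U+j,\ j\notin T).$$
Both probabilities equal $3^{-m}$ if $U+j$ contains no pair, and both vanish otherwise. So Lemma 1 applies to every $f$. We have $w(S)\le1$, while concavity gives $\mathbb E\,w(T)\ge\phi(m)\,\mathbb Ek(T)/m=\phi(m)/3$. The claim follows from $\phi(m)\ge(\ln m/(p+1))^p$. ∎

### Proof of Theorem 5

**Claim i).** For a potential mechanism, any maximizer of $\sum_rv_r\Phi(S_r(a))$ is a pure equilibrium.

If $f$ is not a potential mechanism, there are a set $S$ and distinct roles $j,k\notin S$ such that
$$\alpha:=f_j(S+k)-f_j(S)\ \ne\ f_k(S+j)-f_k(S)=:\beta .$$
Indeed, otherwise the sum of the values of $f$ along an ordering of a set would not depend on the ordering, and it would define $\Phi$.

Take two agents with actions indexed by $\{0,1\}$, and four resources $r_{xy}$ of unit value, where $x,y\in\{0,1\}$. Agent 1 selects $r_{xy}$ when it plays $x$, and agent 2 selects it when it plays $y$. The two agents hold roles $(j,k)$ if $x=y$, and roles $(k,j)$ otherwise. The remaining roles are held by single-action agents, among whom exactly those with roles in $S$ are present.

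Up to the constant $f_j(S)+f_k(S)$, the two utilities are $(\alpha,\beta)$ when the actions agree and $(\beta,\alpha)$ when they differ. This is matching pennies, which has no pure equilibrium.

**Claim ii).** The construction combines a tree of adaptive choices, as in the mistake trees of [19], with a Reed–Solomon code that records the choices already made.

*Part a) The welfare basis.* Fix an integer $q\ge2$ and a prime $P\in[q^3,2q^3]$. The *nodes* are the sequences $\nu\in[q]^t$ with depth $0\le t\le q$. They form a tree with at most $q^{q+1}$ nodes. Each node counts as its own ancestor and descendant.

There are *choice roles* $G_t=\{t\}\times[q]$ for $t\in[q]$, and *record roles* $Y=[q]\times\mathbb F_P^2$. Thus $n\le5q^7$. Set $G_{q+1}=\emptyset$. For a node $\nu$ of depth $t$, define
$$B_\nu=\Big\{\Big(t,\ z,\ \sum_{i\le t}\nu_iz^{i-1}\Big):z\in\mathbb F_P\Big\},\qquad X_\nu=\{(i,b):i\le t,\ b\ne\nu_i\}\cup G_{t+1},$$
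with $B_\nu=\emptyset$ at the root. Let $Z_\nu$ be the union of the sets $B_{\nu'}$ over the ancestors $\nu'$ of $\nu$.

The sets $B_\nu$ of two distinct nodes share fewer than $q$ elements, and they share none if the depths differ. Hence, if $\nu_0$ is the deepest common ancestor of $\nu$ and $\nu'$,
$$|X_{\nu_0}\setminus X_\nu|\le1,\qquad|(Z_\nu\cap Z_{\nu'})\setminus Z_{\nu_0}|\le q^2.\tag{13}$$
The first inequality holds for every descendant $\nu$ of $\nu_0$. Finally, define
$$c_\nu(x)=q^{-2}x(Y\setminus Z_\nu)+x(X_\nu),\qquad w(U)=\mathbf 1\{U\neq\emptyset\}+\min_\nu c_\nu(1_U).$$
This is a welfare basis.

*Part b) The correlation gap.* Fix $x\in[0,1]^n$, and let $d=\min_\nu c_\nu(x)\le|x|$. Then $g(x)\le\min(1,|x|)+d$. The indicator term of $w$ contributes at least $(1-1/e)\min(1,|x|)$ to $F(x)$. If $d\le64$, it follows that $F(x)\ge\frac{1-1/e}{65}\,g(x)\ge g(x)/103$.

Suppose that $d>64$, and let $U$ be sampled independently with marginals $x$. Call $\nu$ *far* if $q^{-2}x(Y\setminus Z_\nu)>d/4$, and *near* otherwise. We use the Chernoff bound: a sum of independent indicators with mean $M$ falls below $M/2$ with probability at most $e^{-M/8}$.

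All far nodes satisfy $c_\nu(1_U)\ge d/8$, except with probability at most $q^{q+1}e^{-2q^2}\le1/4$.

If near nodes exist, let $\nu_0$ be their deepest common ancestor. It is also the deepest common ancestor of two near nodes, possibly equal. So (13) gives $q^{-2}x(Y\setminus Z_{\nu_0})\le d/2+1$. Since $c_{\nu_0}(x)\ge d$, we obtain $x(X_{\nu_0})\ge d/2-1\ge31$. Except with probability at most $1/4$, we thus have $|U\cap X_{\nu_0}|\ge d/4-1/2$. By (13), every near node then satisfies $c_\nu(1_U)\ge d/4-3/2\ge d/8$.

Therefore $\mathbb E\min_\nu c_\nu(1_U)\ge d/16$, and $F(x)\ge g(x)/16$. This proves $\kappa(w)\ge1/103$. As $\log103<7$, Corollary 1 gives $\mathrm{PoA}^\star(w)=\Omega(\log^{-8}n)$.

*Part c) Potential mechanisms.* For a node $\nu$ of depth $t<q$, let $T_\nu=B_\nu\cup G_{t+1}$. If $\nu'$ is a descendant of $\nu$, then $|G_{t+1}\cap X_{\nu'}|\ge q-1$. If it is not, then $q^{-2}|B_\nu\setminus Z_{\nu'}|\ge(P-q)/q^2\ge q-1$. Hence $w(T_\nu)\ge q$.

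Consider the following random process on pairs $(S,T)$. Each role has an independent unit-rate Poisson clock. When the clock of $j$ rings, $j$ is added to $S$ if $j\in T$, and is removed from $S$ otherwise. Start with $S=\emptyset$ and with $\nu$ at the root.

- While $\nu$ has depth $t<q$, set $T=T_\nu$. At the next ring of a role $(t+1,b)\in G_{t+1}$, update $S$ and append $b$ to $\nu$.
- Once $\nu$ has depth $q$, set $T=\emptyset$, and stop when $S=\emptyset$.

The first phase has $q$ rounds, each of expected length $1/q$. The second has expected length at most $1+\ln n$. At all times $S\subseteq Z_\nu\cup\{(i,\nu_i):i\le t\}$, so $c_\nu(1_S)=0$ and $w(S)\le1$.

Let $\theta(S,T)$ be the expected time spent at $(S,T)$. Then
$$\sum\theta\,w(S)\le2+\ln n,\qquad\sum\theta\,w(T)\ge q .$$
If $f$ has potential $\Phi$, then $\Gamma_f(S,T)$ is the expected rate of change of $\Phi(S)$. The process starts and ends at $S=\emptyset$ and has finite expected duration, so Dynkin's formula gives $\sum\theta\,\Gamma_f=0$. By Lemma 1,
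$$\mathrm{PoA}(f,w)\le\frac{2+\ln n}{q}=O(n^{-1/7}\log n).\qquad∎$$

## References

[1] D. Paccagnan, R. Chandan, and J. R. Marden, "Utility design for distributed resource allocation – Part I: Characterizing and optimizing the exact price of anarchy," arXiv:1807.01333.

[2] D. Paccagnan and J. R. Marden, "Utility design for distributed resource allocation – Part II: Applications to submodular, covering, and supermodular problems," arXiv:1807.01343.

[3] J. R. Marden and A. Wierman, "Distributed welfare games," *Operations Research*, 2013.

[4] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[5] R. Chandan, D. Paccagnan, and J. R. Marden, "Tractable mechanisms for computing near-optimal utility functions," arXiv:2102.04542.

[6] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Computing*, 2014.

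[7] R. Chandan, D. Paccagnan, and J. R. Marden, "When smoothness is not enough: Toward exact quantification and optimization of the price of anarchy," arXiv:1911.07823.

[8] V. Singh and P. N. Brown, "Deriving the pure price of anarchy for networked resource allocation games," arXiv:2609.12077.

[9] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[10] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," *STACS*, 2021.

[11] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," *EC*, 2021.

[12] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Correlation robust stochastic optimization," arXiv:0902.1792.

[13] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," arXiv:1402.3610.

[14] A. Gupta, M. Pál, R. Ravi, and A. Sinha, "Boosted sampling: Approximation algorithms for stochastic optimization," *STOC*, 2004.

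[15] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, 1994.

[16] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[18] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and its Applications*, 1971.

[19] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Computing*, 1998.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
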